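# A Sharp Barrier for Likelihoods with More Moment Conditions than Observations, and How Posterior Averaging Crosses It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical likelihood and its penalized versions score a parameter value using only the moment functions evaluated at that value. We prove that when the number $r$ of moment conditions is much larger than the sample size $n$, no criterion of this kind can behave like a regular likelihood. Consider a Gaussian instrumental variable model with one strong instrument among $r$. Within $\{2\log(r/n)\}^{1/2}$ standard errors of the truth, every such criterion ranks a pair of parameter values with asymptotically the same probabilities as if all instruments were irrelevant. The constant is sharp. Hence no penalty or calibration gives likelihood ratio regions of length $n^{-1/2}$, or a Bernstein–von Mises theorem at that rate. We then show that averaging escapes the barrier. In general moment models, the mean of a tempered penalized empirical likelihood posterior is $n^{1/2}$-consistent and asymptotically normal, and the rescaled posterior gives valid confidence regions. This needs no sparsity, derivatives or bias correction. Under approximate sparsity the mean is semiparametrically efficient.

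## 1 Introduction

A model defined by $r$ moment conditions has no density, but it has good substitutes for a likelihood. For fixed $r$, empirical likelihood (EL) has an efficient maximizer, and its level sets are confidence regions of diameter $n^{-1/2}$ (Qin and Lawless, 1994; Owen, 2001). Multiplied by a prior, EL and related criteria give asymptotically normal posteriors (Lazar, 2003; Chernozhukov and Hong, 2003; Chib et al., 2018).

Much work has gone into keeping these properties when $r$ is large. Donald et al. (2003) and Hjort et al. (2009) let $r$ grow like a small power of $n$. Shen and Xu (2026) obtain a normal limit for the log EL ratio up to $r=o\{(n/\log n)^{2/3}\}$. For $r\gg n$, Shi (2016) relaxes the constraints of EL, and Chang et al. (2018) penalize its Lagrange multiplier. Chang, Tang and Zhu (2024), hereafter CTZ, put this penalized EL (PEL) into Bayes' formula. They state a Bernstein–von Mises theorem and recommend sampling over optimization on computational grounds.

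In these three papers, the rate proved for the penalized estimator is slower than $n^{-1/2}$, and a second step is added to improve it. Other procedures reach the rate $n^{-1/2}$ by first estimating the Jacobian and using it to reduce the moments to a few linear combinations (Belloni et al., 2012, 2018; Chang et al., 2021). This leaves a basic question. Is the loss of rate caused by the penalties tried so far, or does a regular likelihood for $r\gg n$ moment conditions not exist?

The lower bounds we know of do not settle it. The bound of Mikusheva and Sun (2022) for many weak instruments concerns models in which no procedure works. The sparse detection boundary (Ingster, 1997; Donoho and Jin, 2004) says that one violated moment among $r$ must be about $(2\log r)^{1/2}$ standard errors from zero to be noticed. But likelihood inference compares two parameter values, and most of the noise cancels in the comparison. Quadratic criteria retain the rate $n^{-1/2}$ even for $r\asymp n$ (Bekker, 1994; see also Newey and Windmeijer, 2009).

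Our first contribution answers the question. Theorem 1 applies to every measurable criterion that evaluates the moments at one parameter value at a time. In a standard instrumental variable (IV) model, such a criterion cannot resolve distances below $\{2\log(r/n)\}^{1/2}$ standard errors, although the parameter is estimable at the rate $n^{-1/2}$. Theorem 2 shows that the constant is exact and that the barrier is absent when $r=O(n)$. Corollary 1 derives the consequences for confidence regions, posteriors and maximizers.

Our second contribution shows that the preference of CTZ for sampling has a statistical justification. Theorem 3 proves that, for suitable $T\to\infty$, the mean of the posterior based on $\mathrm{PEL}^{1/T}$ is asymptotically normal at the rate $n^{-1/2}$. The same function of the parameter thus has level sets that are too long by a diverging factor, and a weighted average that is efficient.

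The proof of Theorem 1 treats the two evaluations of the criterion as two parties who wish to compare their values. It uses the factorization norm of communication complexity (Linial and Shraibman, 2009). Comparing numbers through their first differing bit is a standard idea (Nisan, 1993), and the passage from values to prefix lengths is borrowed from private algorithms for thresholds (Bun et al., 2015). Related settings with correlated inputs appear in Bottesch et al. (2015) and Hadar et al. (2019). The new ingredient is Lemma 1, a dimension-free bound for comparing arbitrary functions of two correlated Gaussian vectors.

Section 2 defines the criteria and the tempered posterior. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the supplementary material. The paper contains no numerical study.

*Notation.* Write $[q]=\{1,\dots,q\}$, and let $I(\cdot)$ be the indicator function. The norms $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$ are entrywise, and $\|\cdot\|$ is the operator norm. We write $a^{\otimes2}=aa^\top$, use $\preceq$ for the semidefinite order, and write $a_n\ll b_n$ if $a_n/b_n\to0$. The sample average is $\mathbb E_n$, and $\mathcal D_{\rm TV}$ is total variation distance.

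## 2 Methodology

### 2.1 Pointwise Criteria

Let $\mathbf x_1,\dots,\mathbf x_n$ be independent and identically distributed, with a law that may depend on $n$. Let $\Theta\subset\mathbb R^p$ be a fixed compact set. Let $g$ be a jointly measurable $\mathbb R^r$-valued function with $\mathbb E\{g(\mathbf x_i;\theta_0)\}=0$. Write $g_i(\theta)=g(\mathbf x_i;\theta)$ and $\bar g(\theta)=\mathbb E_n\{g_i(\theta)\}$.

A *pointwise criterion* is a random function
$$L_n(\theta)=\Phi_n\{\theta,g_1(\theta),\dots,g_n(\theta)\},\tag{1}$$
where $\Phi_n$ is any Borel function with values in $[-\infty,\infty]$. Larger values are preferred.

This class contains EL, exponentially tilted and generalized EL, and the generalized method of moments with fixed or continuously updated weights. It allows any penalty on the multiplier, convex or not, and any selection of moments carried out separately at each $\theta$. It is closed under tempering and under multiplication by a prior.

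### 2.2 Penalized Empirical Likelihood

With the $L_1$ penalty, PEL is proportional to $\exp\{-nf_n(\theta)\}$, where
$$f_n(\theta)=\sup_\lambda\big[\mathbb E_n\log\{1+\lambda^\top g_i(\theta)\}-\nu|\lambda|_1\big]\ge0.\tag{2}$$
The supremum is over all $\lambda$ such that every $\lambda^\top g_i(\theta)$ lies in a fixed open subinterval of $(-1,\infty)$ containing zero.

The Bernstein–von Mises theorem of CTZ does not supply a regular likelihood. Since $\log(1+x)\le x$, we have $f_n(\theta)=0$ whenever $|\bar g(\theta)|_\infty\le\nu$. When $f_n(\theta)=0$, the only maximizer is $\lambda=0$. Indeed, strict concavity of the logarithm forces any other maximizer to satisfy $\lambda^\top g_i(\theta)=0$ for all $i$, and its objective value is then negative.

CTZ take $\nu\gg(n^{-1}\log r)^{1/2}$ and show that $|\bar g(\theta_0)|_\infty=O_{\rm p}\{(n^{-1}\log r)^{1/2}\}$. So, with probability tending to one, $\min f_n=0$ and their estimator selects no moments. Their Condition 5(c) requires the Jacobian of the selected moments to have full rank. The hypotheses of their Theorem 2 therefore cannot all hold. The argument covers every convex penalty in their class, since each dominates a multiple of $\nu|\lambda|_1$.

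### 2.3 The Tempered Posterior

For a prior density $\pi_0$ and a temperature $T\ge1$, define
$$\pi_T(\theta)\propto\pi_0(\theta)\exp\{-nf_n(\theta)/T\}I(\theta\in\Theta).\tag{3}$$
Let $\bar\theta_n$ be its mean, and let $\widehat\Sigma_n$ be $n/T$ times its covariance matrix. Inference is based on
$$\mathcal E_{n,\alpha}=\big\{\theta:n(\theta-\bar\theta_n)^\top\widehat\Sigma_n^{-1}(\theta-\bar\theta_n)\le\chi^2_{p,1-\alpha}\big\},\tag{4}$$
or on the law $\Pi_n^*$ of the shrunken draw $\bar\theta_n+T^{-1/2}(\theta-\bar\theta_n)$, where $\theta\sim\pi_T$. The samplers of CTZ can be used after dividing the log likelihood by $T$.

Tempering is familiar (Bissiri et al., 2016), and Zhao and Tang (2026) shrink overdispersed draws toward their mean in a subsampling problem with fixed $r$. Here tempering spreads the posterior far beyond the region where the criterion is uninformative. At that distance the effect of the penalty is symmetric about $\theta_0$ to leading order, so it cancels in the mean.

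## 3 Theoretical Analysis

### 3.1 The Resolution of Pointwise Criteria

Take $\Theta=[-1,1]$, $\mathbf x=(y,u,z^\top)^\top$ and the linear IV moments $g(\mathbf x;\theta)=(y-\theta u)z$. Fix $\rho\in(0,1)$. For $\theta_0\in[-1/2,1/2]$ and $J\in[r]$, let $\mathbb P_{\theta_0,J}$ make $\mathbf x$ centered Gaussian with
$$(y,u)\sim\mathcal N(0,I_2),\qquad z\sim\mathcal N(0,I_r),\qquad \mathrm{Cov}\{z,(y,u)\}=\frac{\rho}{(1+\theta_0^2)^{1/2}}\,\iota_J\,(\theta_0,1),\tag{5}$$
where $\iota_J$ is the $J$th coordinate vector. All instruments are valid and $z_J$ is strong. Let $\mathbb P_\varnothing$ be the law under which $z$ is independent of $(y,u)$, with the same marginals.

Let $Z=(Z_1,\dots,Z_r)$ be the $n\times r$ matrix of instruments. Let $e(\theta)\in\mathbb R^n$ have entries $(y_i-\theta u_i)/(1+\theta^2)^{1/2}$. We allow the following enlargement of the class (1):
$$L_n(\theta)=\Phi_n\{\theta,e(\theta),Z\}.\tag{6}$$
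It also contains the criteria of two-stage least squares, limited information maximum likelihood, and their jackknife and ridge versions.

The correlation between the relevant instrument and the residual at $\theta$ is
$$a(\theta)=\frac{\rho(\theta_0-\theta)}{\{(1+\theta_0^2)(1+\theta^2)\}^{1/2}}.$$
Near $\theta_0$, $n^{1/2}|a(\theta)|$ is to first order the distance from $\theta$ to $\theta_0$ in efficient standard errors. Put $\ell_n=\log(r/n)$ and assume
$$\log\log n\ll\ell_n\ll n.\tag{7}$$

**Theorem 1.** *Assume (7) and fix $\varepsilon\in(0,1)$. Then*
$$\sup\bigg|\frac1r\sum_{J=1}^r\mathbb P_{\theta_0,J}\{L_n(\theta)<L_n(\theta')\}-\mathbb P_\varnothing\{L_n(\theta)<L_n(\theta')\}\bigg|\to0.$$
*The supremum is over all criteria (6), all $\theta_0\in[-1/2,1/2]$, and all $\theta,\theta'\in\Theta$ such that*
$$|\theta-\theta'|\ge n^{-1}\quad\text{and}\quad n\max\{a(\theta)^2,a(\theta')^2\}\le2(1-\varepsilon)\ell_n.$$

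No continuity, convexity or invariance is required of $\Phi_n$. If $\Phi_n$ treats the instruments symmetrically, the conclusion holds for each $J$ without averaging. The next result shows that the threshold is exact, already within the class (1).

**Theorem 2.** *Let $S_j(\theta)=\{n/(1+\theta^2)\}^{1/2}\bar g_j(\theta)$. In each of the following cases, $\mathbb P_{\theta_0,J}\{L_n(\theta_0)>L_n(\theta)\}\to1$ along every sequence $(\theta_0,J,\theta)$ satisfying the stated requirement.*

(i) *Restriction (7) holds, $\varepsilon\in(0,1)$ is fixed, $na(\theta)^2\ge2(1+\varepsilon)\ell_n$, and $L_n=-\sum_j(|S_j|-\tau)_+$ with $\tau=\{(2+\varepsilon)\ell_n\}^{1/2}$.*

(ii) *$r=O(n)$, $na(\theta)^2\to\infty$, and $L_n=-\sum_jS_j^2$.*

A criterion may favor one fixed parameter value, so the consequences of Theorem 1 are stated on average. Let $\bar{\mathbb P}$ be the joint law under which $\theta_0$ and $J$ are independent and uniform on $[-1/2,1/2]$ and $[r]$. Put
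$$d_n=\rho^{-1}\{2n^{-1}\log(r/n)\}^{1/2},\qquad\mathcal W_n=[\theta_0-d_n,\theta_0+d_n].$$

**Corollary 1.** *Assume (7), and let $L_n$ be any criterion (6).*

(i) *Let $\mathcal C_n=\{\theta:L_n(\theta)\ge\hat c_n\}$, where $\hat c_n$ is any statistic of the full data. If $\liminf\bar{\mathbb P}(\theta_0\in\mathcal C_n)\ge1-\alpha$, then*
$$\liminf_{n\to\infty}d_n^{-1}\,\bar{\mathbb E}\{\mathrm{Leb}(\mathcal C_n\cap\mathcal W_n)\}\ge1-2\alpha.$$

(ii) *Let $\Pi_n$ have density proportional to $L_n\ge0$, and let $0<s_n\ll d_n$. Let $\hat\theta_n$ and $\hat\sigma_n$ be statistics for which $(\hat\theta_n-\theta_0)/s_n$, $\hat\sigma_n/s_n$ and $s_n/\hat\sigma_n$ are bounded in $\bar{\mathbb P}$-probability. Then $\mathcal D_{\rm TV}\{\Pi_n,\mathcal N(\hat\theta_n,\hat\sigma_n^2)\}$ does not tend to zero in $\bar{\mathbb P}$-probability.*

(iii) *Suppose that, with $\bar{\mathbb P}$-probability tending to one, the restriction of $L_n$ to $\mathcal W_n$ is nondecreasing up to an estimator $\hat\theta_n$ and strictly decreasing after it. Then $\bar{\mathbb P}\{|\hat\theta_n-\theta_0|\le(1-\varepsilon)d_n\}\to0$ for every $\varepsilon\in(0,1)$.*

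Part (i) covers Wilks, Bartlett and bootstrap calibration, as well as highest posterior density regions. Part (ii) with $s_n=n^{-1/2}$ excludes the usual Bernstein–von Mises theorem. These properties therefore cannot hold uniformly at the rate $n^{-1/2}$ over any model containing (5).

### 3.2 Properties of the Tempered Posterior

We return to general $g$ and fixed $p$. Write $m(\theta)=\mathbb E\{g_i(\theta)\}$, $V(\theta)=\mathbb E\{g_i(\theta)^{\otimes2}\}$ and $V=V(\theta_0)$. The positive constants $K_1,\dots,K_6$ do not depend on $n$.

**Condition 1.** $\Theta$ contains the ball of radius $K_1$ about $\theta_0$, and $|m(\theta)|_\infty\ge K_1|\theta-\theta_0|_2$ for all $\theta\in\Theta$.

**Condition 2.** (a) $\mathbb E\exp\{|g_{i,j}(\theta)|/K_2\}\le2$ for all $j$ and $\theta$. (b) $K_3I_r\preceq V\preceq K_4I_r$. (c) There is an $r\times p$ matrix $\Gamma$ with $\|\Gamma\|\le K_5$ such that, for all $\theta\in\Theta$ and $\delta=\theta-\theta_0$,
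$$|m(\theta)-\Gamma\delta|_2\le K_5|\delta|_2^2,\qquad\|V(\theta)-V\|+\big\|\mathbb E[\{g_i(\theta)-g_i(\theta_0)\}^{\otimes2}]\big\|\le K_5|\delta|_2.$$

**Condition 3.** The prior density is a fixed Lipschitz function on $\Theta$, and $\pi_0(\theta_0)\ge K_6$.

These conditions are discussed in Section A. Let $H=\Gamma^\top V^{-1}\Gamma$, so that $H^{-1}$ is the efficiency bound for all $r$ moment conditions (Chamberlain, 1987). Put $\varpi=\log(nr)$, $\sigma=(T/n)^{1/2}$ and $\kappa=\nu/\sigma$. We require
$$\kappa\le1,\qquad\varpi\ll\kappa^2T^{1/2},\qquad T\varpi\ll\kappa n^{1/2}.\tag{8}$$
If $\log r\ll n^{1/6}$, then (8) holds with $T=\varpi^2\kappa^{-5}$ and $\kappa\to0$ slowly enough. The implied limit $T\ll n^{1/2}$ also arises for tempered posterior means in parametric models (Ray et al., 2026).

**Theorem 3.** *Assume Conditions 1–3 and (8).*

(i) *There are nonrandom matrices $A_n\in\mathbb R^{r\times p}$ and $\Sigma_n\in\mathbb R^{p\times p}$, with $\|\Sigma_n\|=O(1)$, such that*
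$$n^{1/2}(\bar\theta_n-\theta_0)=-n^{1/2}A_n^\top\bar g(\theta_0)+o_{\rm p}(1),\qquad\widehat\Sigma_n=\Sigma_n+o_{\rm p}(1).$$
*The matrix $\Omega_n=A_n^\top VA_n$ satisfies $H^{-1}\preceq\Omega_n\preceq\Sigma_n$, and $n^{1/2}\Omega_n^{-1/2}(\bar\theta_n-\theta_0)\to\mathcal N(0,I_p)$ in distribution. In particular, $\mathcal E_{n,\alpha}$ has diameter $O_{\rm p}(n^{-1/2})$ and asymptotic coverage at least $1-\alpha$.*

(ii) *Suppose also that some matrices $M_n$ satisfy $\|M_n-V^{-1}\Gamma\|\to0$ and $\kappa|M_n|_1\to0$. Then $\Omega_n-H^{-1}\to0$ and $\Sigma_n-H^{-1}\to0$, the coverage tends to $1-\alpha$, and*
$$\mathcal D_{\rm TV}\big\{\Pi_n^*,\mathcal N(\bar\theta_n,n^{-1}H^{-1})\big\}\to0\quad\text{in probability.}$$

Part (i) assumes no sparsity. The hypothesis of part (ii) holds if $V^{-1}\Gamma$ is approximated by matrices with $s$ nonzero rows and $s\kappa^2\to0$. Applying both halves of the theory to one model separates averaging from ranking.

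**Corollary 2.** *In model (5), assume (7), (8) and $\kappa\to0$, and take the uniform prior. Along every sequence $(\theta_0,J)$,*
$$n^{1/2}\rho(1+\theta_0^2)^{-1}(\bar\theta_n-\theta_0)\to\mathcal N(0,1)\quad\text{in distribution,}$$
*and $\mathcal E_{n,\alpha}$ is asymptotically exact. This is also the limit law of the IV estimator that knows $J$. In contrast, for $\alpha<1/2$ and any $\nu$ and $T$, a level set of PEL or of $\pi_T$ with asymptotic $\bar{\mathbb P}$-coverage $1-\alpha$ has expected length at least $\{1-2\alpha-o(1)\}d_n\gg n^{-1/2}$.*

## 4 Discussion

For $r\gg n$, regular inference has to use more than the ordering induced by a pointwise criterion. Estimating the Jacobian is one way to do so. Theorem 3 shows that integrating the criterion is another, and it remains available when the moment functions are discontinuous.

The results have limits. Theorem 1 leaves open the range in which $r/n$ diverges but is bounded by a power of $\log n$. It does not cover weights or tuning parameters computed from residuals at other parameter values, although Corollary 1(i) allows any cutoff. The statement about maximizers assumes local unimodality, and we make no claim about arbitrary multimodal maximizers. Theorem 3 assumes exponential tails and $\log r\ll n^{1/6}$, and we do not expect this range to be optimal. A data-driven choice of $(\nu,T)$ remains to be developed.

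---

# Supplementary Material

Throughout, $C$ is a positive constant that does not depend on $n$ and may change between uses. Let $\gamma$ be standard Gaussian measure on $\mathbb R^n$. We call $(X,X')$ a *$c$-correlated pair* if it is jointly Gaussian with marginals $\gamma$ and $\mathrm{Cov}(X,X')=cI_n$.

## A Discussion of the Technical Conditions

Conditions 1 and 2(b) correspond to the identification and covariance conditions of CTZ. Condition 2(a) is stronger than their moment condition. Condition 2(c) restricts only expectations, so it permits indicator functions such as those in quantile models. No entropy condition is needed, because the proof integrates bounds that hold for each fixed $\theta$.

## B Proof of Theorem 1

For a kernel $\chi$ on $\mathbb R^n\times\mathbb R^n$, define
$$\|\chi\|_*=\inf\Big\{\sup_x|v(x)|_2\,\sup_{x'}|v'(x')|_2:\ \chi(x,x')=v(x)^\top v'(x')\Big\},$$
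where $v,v'$ are Borel maps into a common finite-dimensional space. Rescaling and concatenating factorizations shows that $\|\cdot\|_*$ is subadditive. Tensor products show that it is submultiplicative under pointwise products.

If $\Delta$ is the kernel of a Hilbert–Schmidt operator on $L^2(\gamma)$, then summing over the coordinates of $v,v'$ and applying the Cauchy–Schwarz inequality gives
$$\Big|\iint\chi\Delta\,{\rm d}\gamma\,{\rm d}\gamma\Big|\le\|\chi\|_*\|\Delta\|.\tag{B.1}$$

The proof rests on two lemmas, proved in Sections F.1 and F.2.

**Lemma 1.** *Let $(X,X')$ be a $c$-correlated pair with $0\le c<1$, and let $F,F':\mathbb R^n\to[-\infty,\infty]$ be Borel. For an integer $N\ge2$, put $k=1+\lceil4(1-c)^{-1}\log_2N\rceil$. There is a $\{0,1\}$-valued kernel $\chi$ with $\chi(x,x')\le I\{F(x)<F'(x')\}$ everywhere, such that*
$$\mathbb E\chi(X,X')\ge\mathbb P\{F(X)<F'(X')\}-\frac{11}N,\qquad\|\chi\|_*\le3N^{38}(1+\log_2k)^2.$$

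Fix $\theta_0,\theta,\theta'$ as in the theorem, and put $X=e(\theta)$ and $X'=e(\theta')$. Under every $\mathbb P_{\theta_0,J}$ and under $\mathbb P_\varnothing$, this is a $c$-correlated pair with $c\ge0$ and
$$1-c^2=\frac{(\theta-\theta')^2}{(1+\theta^2)(1+\theta'^2)}\ge\frac1{4n^2}.\tag{B.2}$$
Denote its law by $\mu$. Under all these laws the columns of $Z$ are independent with law $\gamma$.

Under $\mathbb P_{\theta_0,J}$, the conditional law of $(X,X')$ given $Z$ has a density $\varphi_{Z_J}$ with respect to $\gamma\otimes\gamma$. The family $\{\varphi_z:z\in\mathbb R^n\}$ does not depend on $J$, and $\int\varphi_z\,{\rm d}\gamma(z)$ is the density of $\mu$.

**Lemma 2.** *There are jointly measurable kernels $0\le\tilde\varphi_z\le\varphi_z$, with associated Hilbert–Schmidt operators $\mathcal K_z$, for which the following hold uniformly over $\theta_0,\theta,\theta'$ as in Theorem 1:*

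(i) $\beta_n:=\iiint(\varphi_z-\tilde\varphi_z)\,{\rm d}\gamma\,{\rm d}\gamma\,{\rm d}\gamma(z)\to0$.

(ii) *For large $n$, with $t_n=(12\log n)^{1/2}\exp(-\varepsilon\ell_n/4)$,*
$$\mathbb P\bigg(\Big\|\frac1r\sum_{J=1}^r\mathcal K_{Z_J}-\mathbb E\mathcal K_{Z_1}\Big\|>t_n\bigg)\le16n^{-n}.$$

Fix a value of $Z$ for which the norm in Lemma 2(ii) is at most $t_n$. Apply Lemma 1 to $F=\Phi_n(\theta,\cdot,Z)$ and $F'=\Phi_n(\theta',\cdot,Z)$ with $N=\lceil\log n\rceil$. By (B.2), $\|\chi\|_*\le C(\log n)^{40}$. Using (B.1) and $0\le\chi\le1$,
$$\begin{aligned}
\frac1r\sum_J\mathbb P_{\theta_0,J}\{F(X)<F'(X')\mid Z\}
&\ge\frac1r\sum_J\iint\chi\,\tilde\varphi_{Z_J}\,{\rm d}\gamma\,{\rm d}\gamma\\
&\ge\int\chi\,{\rm d}\mu-\beta_n-t_n\|\chi\|_*\\
&\ge\mathbb P_\varnothing\{F(X)<F'(X')\mid Z\}-\frac{11}N-\beta_n-Ct_n(\log n)^{40}.
\end{aligned}$$
The three error terms tend to zero by (7). The two ends of this chain do not involve $\chi$, so no measurable choice of $\chi$ is needed. Integrating over $Z$ gives the required lower bound, with an error that does not depend on $\Phi_n$.

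For the upper bound, replace $\Phi_n$ by $\arctan\Phi_n$, so that $F$ and $F'$ are finite. Exchange the roles of $\theta$ and $\theta'$, apply the lower bound to the event $\{F'(X')<F(X)+\eta\}$, and let $\eta\downarrow0$ for fixed $n$. This gives the lower bound for $\{F'(X')\le F(X)\}$. Taking complements finishes the proof. $\square$

## C Proof of Theorem 2

Put $X=e(\theta_0)$, $X'=e(\theta)$ and $a=a(\theta)$. The correlation $c$ of this pair is positive and satisfies $a^2=\rho^2(1-c^2)$. The variables $X_i-X_i'$ and $X_i+X_i'$ are independent and centered, with variances at most $2a^2/\rho^2$ and $4$. Hence $s=n^{-1/2}|X|_2$ and $s'=n^{-1/2}|X'|_2$ tend to one in probability, and
$$|s-s'|=O_{\rm p}(n^{-1/2}|a|),\qquad n^{-1}|X-X'|_2^2=O_{\rm p}(a^2).\tag{C.1}$$

Write $S_j=S_j(\theta_0)$ and $S_j'=S_j(\theta)$. Then $S_J=O_{\rm p}(1)$ and $S_J'=n^{1/2}a+O_{\rm p}(1)$. Given $(X,X')$, the pairs $(S_j,S_j')$ with $j\ne J$ are independent centered Gaussian vectors. Their standard deviations are $(s,s')$, and $\mathrm{Var}(S_j-S_j')=n^{-1}|X-X'|_2^2$.

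For (i), let $\psi(x)=(|x|-\tau)_+$, so that $L_n(\theta_0)-L_n(\theta)=\sum_j\{\psi(S_j')-\psi(S_j)\}$. With probability tending to one, the $J$th term is at least $c_\varepsilon n^{1/2}|a|$ for some $c_\varepsilon>0$.

For standard normal $\zeta$, the derivative of $v\mapsto\mathbb E\psi(v\zeta)$ lies between $0$ and $\exp\{-\tau^2/(2v^2)\}$. Also,
$$|\psi(S_j')-\psi(S_j)|\le|S_j'-S_j|\,I\{\max(|S_j|,|S_j'|)>\tau\}.$$
Put $\eta_n=\exp\{-(1+\varepsilon/4)\ell_n\}=o(n/r)$. By (C.1), the terms with $j\ne J$ have a common conditional mean of order $O_{\rm p}(\eta_nn^{-1/2}|a|)$. Hölder's inequality, with the exponent on the indicator close to one, bounds their conditional second moment by $O_{\rm p}(\eta_na^2)$. Their sum is therefore $o_{\rm p}(n^{1/2}|a|)$, which proves (i).

For (ii), the $J$th term is $na^2\{1+o_{\rm p}(1)\}$. The sum of the others has conditional mean $(r-1)(s'^2-s^2)=O_{\rm p}(n^{1/2}|a|)$ and conditional variance $O_{\rm p}(ra^2)$. It is thus $o_{\rm p}(na^2)$. $\square$

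## D Proof of Corollary 1

For $|t|\le2d_n$, define
$$p_n(t)=\int_{-1/2}^{1/2}\mathbb P_\varnothing\{L_n(\theta)>L_n(\theta+t)\}\,{\rm d}\theta.$$
Shifting the interval of integration by $s$ changes this integral by at most $|s|$. Since $d_n\to0$, Theorem 1 gives
$$\bar{\mathbb P}\{L_n(\theta_0+s)>L_n(\theta_0+s+t)\}=p_n(t)+o(1),\qquad p_n(t)+p_n(-t)\le1+o(1).\tag{D.1}$$
For each fixed $\varepsilon$, this holds uniformly over $|t|\ge1/n$ and $\max(|s|,|s+t|)\le(1-\varepsilon)d_n$.

*Part (i).* If $\theta_0\in\mathcal C_n$ and $L_n(\theta_0+t)\ge L_n(\theta_0)$, then $\theta_0+t\in\mathcal C_n$. So (D.1) with $s=0$ gives
$$\bar{\mathbb P}(\theta_0+t\in\mathcal C_n)+\bar{\mathbb P}(\theta_0-t\in\mathcal C_n)\ge1-2\alpha-o(1).$$
Integrate over $t\in[1/n,(1-\varepsilon)d_n]$ and then let $\varepsilon\downarrow0$.

*Part (ii).* Suppose that the distance tends to zero. Let $\pi_n$ and $\phi_n$ be the densities of $\Pi_n$ and $\mathcal N(\hat\theta_n,\hat\sigma_n^2)$. Independently of everything else, draw $\xi$ uniformly from $[-s_n,s_n]$ and $\xi'$ uniformly from $[-d_n/2,d_n/2]$.

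Given the data and $\theta_0$, the mean of $s_n|\pi_n-\phi_n|(\theta_0+\xi)$ is at most the total variation distance. Also, $s_n\phi_n(\theta_0+\xi)$ is bounded away from zero in probability. The same is therefore true of $s_n\pi_n(\theta_0+\xi)$. On the other hand, the mean of $s_n\pi_n(\theta_0+\xi+\xi')$ is at most $s_n/d_n\to0$. Thus
$$\bar{\mathbb P}\{L_n(\theta_0+\xi)>L_n(\theta_0+\xi+\xi')\}\to1.$$
By (D.1) and the symmetry of $\xi'$, this probability is at most $1/2+o(1)$, a contradiction.

*Part (iii).* Put $t=\varepsilon d_n/4$, $s_1=-(1-\varepsilon/2)d_n$ and $s_2=(1-\varepsilon)d_n$. Let $E_j=\{L_n(\theta_0+s_j)>L_n(\theta_0+s_j+t)\}$. On the event of unimodality, $E_1$ implies $\hat\theta_n<\theta_0-(1-\varepsilon)d_n$, while $\hat\theta_n\le\theta_0+(1-\varepsilon)d_n$ implies $E_2$. Hence
$$\bar{\mathbb P}\{|\hat\theta_n-\theta_0|\le(1-\varepsilon)d_n\}\le\bar{\mathbb P}(E_2)-\bar{\mathbb P}(E_1)+o(1).$$
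The right side tends to zero by (D.1), applied with $\varepsilon/2$. $\square$

## E Proofs of Theorem 3 and Corollary 2

Write $|b|_V^2=b^\top Vb$, and define
$$Q(y)=\max_{b\in\mathbb R^r}\big(b^\top y-|b|_V^2/2-\kappa|b|_1\big),$$
with unique maximizer $b(y)$. The function $Q$ is convex and even, and $b(\cdot)$ is odd. Put $\Delta b=b(y+\eta)-b(y)$. Strong concavity of the objective gives
$$0\le Q(y+\eta)-Q(y)-b(y)^\top\eta\le\eta^\top\Delta b-|\Delta b|_V^2/2\le\eta^\top V^{-1}\eta/2.\tag{E.1}$$
In particular, $\nabla Q=b$.

For $t\in\mathbb R^p$, put $q(t)=Q(\Gamma t)$, $b_t=b(\Gamma t)$ and $\omega=1+|t|_2$. Conditions 1 and 2(c) imply $|\Gamma t|_\infty\ge K_1|t|_2$. So the eigenvalues of $H$ are bounded away from zero and infinity. Maximizing over a single coordinate, and using $Q\ge0$, we obtain
$$\frac{(K_1|t|_2-1)_+^2}{2K_4}\le q(t)\le\frac{t^\top Ht}2,\qquad|b_t|_V^2+\kappa|b_t|_1\le C|t|_2^2.\tag{E.2}$$

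For $\theta=\theta_0+\sigma t\in\Theta$, let $W(t)=nf_n(\theta)/T$ and $\xi_t=n^{1/2}\{\bar g(\theta)-m(\theta)\}$. The next lemma is proved in Section F.3.

**Lemma 3.** *Let $R=R_0(\log n)^{1/2}$, where $R_0$ is a sufficiently large constant. There is a nonrandom sequence $\epsilon_n\to0$ with the following property. For large $n$ and each $t$ with $\theta_0+\sigma t\in\Theta$, there is an event $E_t$, of probability at least $1-n^{-p-4}$, on which:*

(i) *if $|t|_2>R$, then $W(t)\ge(p+4)\log n$;*

(ii) *if $|t|_2\le R$, then $T^{-1/2}|b_t^\top\xi_t|\le\epsilon_n\omega^2$ and $|W(t)-q(t)-T^{-1/2}b_t^\top\xi_t|\le\epsilon_nT^{-1/2}\omega^4$.*

*Step 1: expansion of the posterior.* The posterior density of $t$ is proportional to
$$\psi_n(t)=\frac{\pi_0(\theta_0+\sigma t)}{\pi_0(\theta_0)}e^{-W(t)}I(\theta_0+\sigma t\in\Theta)\le C.$$
We claim that
$$\mathbb E\int\omega^4\big|\psi_n(t)-e^{-q(t)}(1-T^{-1/2}b_t^\top\xi_0)\big|\,{\rm d}t=o(T^{-1/2}).\tag{E.3}$$
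Note that (8) gives $(\log n)^2\ll T\ll n^{1/2}$, and that $\mathbb E(b_t^\top\xi_0)^2\le C\omega^2$.

First consider the part of the integral where $|t|_2>R$ or $E_t$ fails. By Lemma 3(i) and compactness of $\Theta$, the term $\psi_n$ contributes at most $C\sigma^{-p-4}n^{-p-4}=o(T^{-1/2})$. For large $R_0$, the other term contributes $o(T^{-1/2})$ by (E.2) and the Cauchy–Schwarz inequality.

On the remaining part, write $W=q+x+\varrho$ with $x=T^{-1/2}b_t^\top\xi_t$. Since $R^2\ll T^{1/2}$, Lemma 3(ii) gives $|x|+|\varrho|\le2\epsilon_n\omega^2$. We have
$$|e^{-x-\varrho}-1+x|\le(|\varrho|+x^2)e^{2\epsilon_n\omega^2}.$$
Condition 2 gives $\mathbb Ex^2\le C\omega^2/T$ and $\mathbb E\{b_t^\top(\xi_t-\xi_0)\}^2\le C\sigma\omega^3$. The prior ratio is $1+O(\sigma\omega)$, and $\sigma=o(T^{-1/2})$. The expected integrand on this part is therefore at most $o(T^{-1/2})\,\omega^8\exp\{-q(t)+2\epsilon_n\omega^2\}$. Together with (E.2), this proves (E.3).

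Let $\mu_n$ be the symmetric probability measure with density proportional to $e^{-q}$. Its normalizing constant is bounded away from zero and infinity. Define
$$A_n=\int b_tt^\top{\rm d}\mu_n(t),\qquad\Sigma_n=\int tt^\top{\rm d}\mu_n(t).$$
Both have bounded norm by (E.2). The vector $n^{1/2}(\bar\theta_n-\theta_0)$ is $T^{1/2}$ times the posterior mean of $t$, and $\widehat\Sigma_n$ is the posterior covariance of $t$. Since $\int t\,{\rm d}\mu_n=0$, (E.3) gives
$$n^{1/2}(\bar\theta_n-\theta_0)=-A_n^\top\xi_0+o_{\rm p}(1),\qquad\widehat\Sigma_n=\Sigma_n+o_{\rm p}(1).$$

*Step 2: the variance inequalities.* Since $\nabla q(t)=\Gamma^\top b_t$, integration by parts gives $A_n^\top\Gamma=I_p$. With $A^*=V^{-1}\Gamma H^{-1}$, it follows that
$$\Omega_n-H^{-1}=(A_n-A^*)^\top V(A_n-A^*)\succeq0.$$

Marginals of log-concave functions are log-concave (Prékopa, 1973). Thus $G(y)=\int\exp\{-Q(\Gamma t+y)\}\,{\rm d}t$ is log-concave. It is also even, so $G(y)\le G(0)$. For $w\in\mathbb R^r$ and $s\in\mathbb R$, (E.1) and the oddness of $b_t$ give
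$$1\ge\frac{G(sw)}{G(0)}\ge\exp(-s^2w^\top V^{-1}w/2)\int\cosh(sw^\top b_t)\,{\rm d}\mu_n(t).$$
Using $\cosh x\ge1+x^2/2$ and letting $s\to0$ yields $\int(w^\top b_t)^2{\rm d}\mu_n\le w^\top V^{-1}w$. For $v\in\mathbb R^p$, take $w=VA_nv$. Then
$$v^\top\Omega_nv=\int(w^\top b_t)(t^\top v)\,{\rm d}\mu_n(t)\le(v^\top\Omega_nv)^{1/2}(v^\top\Sigma_nv)^{1/2},$$
so $\Omega_n\preceq\Sigma_n$.

*Step 3: asymptotic normality.* By (E.2), $|A_n|_1\le C/\kappa$. Condition 2(a) then gives $\mathbb E|A_n^\top g_i(\theta_0)|_2^3\le C\kappa^{-3}$. By (8), $\kappa^{-2}\ll T^{1/2}\ll n^{1/4}$, so this third moment is $o(n^{1/2})$. The eigenvalues of $\Omega_n$ are bounded away from zero and infinity, and Lyapunov's theorem applies. The coverage statement follows from $\Omega_n\preceq\Sigma_n$. This proves (i).

*Step 4: efficiency.* Completing the square gives
$$t^\top Ht/2-q(t)=\min_b\big(|b-V^{-1}\Gamma t|_V^2/2+\kappa|b|_1\big).$$
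Under the hypothesis of (ii), the choice $b=M_nt$ shows that this tends to zero for each $t$. By (E.2) and dominated convergence, $\Sigma_n-H^{-1}\to0$ and $\mathcal D_{\rm TV}\{\mu_n,\mathcal N(0,H^{-1})\}\to0$. Step 2 then gives $\Omega_n-H^{-1}\to0$.

By (E.3), the posterior law of $t$ is within $o_{\rm p}(1)$ of $\mu_n$ in total variation, and its mean is $o_{\rm p}(1)$. Centering and rescaling prove the assertion about $\Pi_n^*$. $\square$

**Proof of Corollary 2.** In model (5), $m(\theta)=\Gamma(\theta-\theta_0)$ with $\Gamma=-\rho(1+\theta_0^2)^{-1/2}\iota_J$. The formula for Gaussian fourth moments gives
$$V(\theta)=(1+\theta^2)I_r+2m(\theta)^{\otimes2},\qquad\mathbb E[\{g_i(\theta)-g_i(\theta_0)\}^{\otimes2}]=(\theta-\theta_0)^2(I_r+2\Gamma^{\otimes2}).$$
Each coordinate of $g$ is a product of two Gaussian variables with bounded variances. Hence Conditions 1–3 hold with constants depending only on $\rho$. The vector $V^{-1}\Gamma$ has one nonzero entry, and $H=\rho^2/(1+\theta_0^2)^2$. Apply Theorem 3(ii) and Corollary 1(i). $\square$

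## F Proofs of Auxiliary Lemmas

### F.1 Proof of Lemma 1

We use the set forms of hypercontractivity (Nelson, 1973) and reverse hypercontractivity (Borell, 1982; see also Mossel et al., 2006). For a $c$-correlated pair with $0\le c<1$ and Borel sets $S,S'$,
$$\{\gamma(S)\gamma(S')\}^{1/(1-c)}\le\mathbb P(X\in S,X'\in S')\le\{\gamma(S)\gamma(S')\}^{1/(1+c)}.\tag{F.1}$$

The plan is to encode the two values as binary words. Each of $x$ and $x'$ then determines a short list of words, and a common entry in the two lists certifies that $F(x)<F'(x')$.

*Step 1: discretization.* Let $M=2^{k-1}$. Cut $[-\infty,\infty]$ at the quantiles of $F(X)$ of orders $j/M$, $j\in[M-1]$, and make each cut point a cell of its own. There are fewer than $2^k$ cells. Each cell other than a cut point has probability at most $1/M$ under the law of $F(X)$.

Label the cells in increasing lexicographic order by words in $\{0,1\}^k$. Let $U(x)$ and $U'(x')$ be the labels of $F(x)$ and $F'(x')$, and write $U=U(X)$ and $U'=U'(X')$. Then $U(x)<U'(x')$ implies $F(x)<F'(x')$, which in turn implies $U(x)\le U'(x')$.

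Let $p_I$ and $p_I'$ be the probabilities that $F(X)$ and $F'(X')$ fall in cell $I$. Summing (F.1) over the cells that are not cut points,
$$\mathbb P\{F(X)<F'(X'),\,U=U'\}\le\sum_I(p_Ip_I')^{1/(1+c)}\le M^{-(1-c)/4}\sum_I(p_Ip_I')^{1/2}\le\frac1N.\tag{F.2}$$

*Step 2: the first differing bit is predictable from one side.* Let $D$ be the first position at which $U$ and $U'$ differ, with $D=0$ if they are equal. Put
$$\mathcal A(x)=\{d\in[k]:\mathbb P(D=d\mid X=x)\ge N^{-6}\},$$
and define $\mathcal A'(x')$ in the same way by conditioning on $X'=x'$. Both sets have at most $N^6$ elements. We show that
$$\mathbb P\{D\ne0,\ D\notin\mathcal A(X)\cup\mathcal A'(X')\}\le6/N.\tag{F.3}$$

For $i,j\in[N]$, set $X_i=c^{1/2}Y+(1-c)^{1/2}\zeta_i$ and $X_j'=c^{1/2}Y+(1-c)^{1/2}\zeta_j'$, where $Y$ and all $\zeta_i,\zeta_j'$ are independent with law $\gamma$. Each $(X_i,X_j')$ is a $c$-correlated pair. Let $D_{ij}$ be its value of $D$. Call $(i,j)$ *isolated* if $D_{ij}\ne0$ and this value occurs nowhere else in row $i$ or column $j$.

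The $2N$ words $U(X_i)$ and $U'(X_j')$ span a binary tree with at most $2N-1$ branching nodes. A pair with $D_{ij}\ne0$ splits at one of these nodes, in one of two orientations. If $(i,j)$ and $(i',j')$ share the node and the orientation, then $D_{ij}=D_{ij'}=D_{i'j}$. So each node and orientation carries at most one isolated pair, and there are at most $4N$ isolated pairs. By exchangeability, $(1,1)$ is isolated with probability at most $4/N$.

Given $X_1=x$, and for $j\ne1$, the standardized versions of $X_1'$ and $X_j'$ form a pair with correlation $c/(1+c)\le1/2$. By (F.1),
$$\mathbb P\{D_{1j}=D_{11}\in[k]\setminus\mathcal A(x)\mid X_1=x\}\le\sum_{d\in[k]\setminus\mathcal A(x)}\mathbb P(D=d\mid X=x)^{4/3}\le N^{-2}.$$
The same bound holds for repetitions in the first column, with $\mathcal A'$ in place of $\mathcal A$. A union bound gives (F.3).

*Step 3: a prefix length computable from $X'$.* For a word $w$ of length $|w|\le k$, put
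$$h_x(w)=\mathbb P(w\text{ is a prefix of }U'\mid X=x),\qquad\bar h_{x'}(w)=\mathbb E\{h_X(w)\mid X'=x'\}.$$
Both are nonincreasing as $w$ is extended, and both equal one for the empty word. Let $U'_{[d]}$ be the prefix of $U'$ of length $d$. Let $b(X')$ be the largest $d\in\{0,\dots,k\}$ with $\bar h_{X'}(U'_{[d]})\ge N^{-7}$. Writing $b=b(X')$, define the event
$$G=\big\{b=k\text{ or }h_X(U'_{[b+1]})<N^{-6}\big\}\cap\big\{h_X(U'_{[b]})\ge N^{-31}\big\}.$$
By Markov's inequality conditional on $X'$, the first requirement fails with probability at most $1/N$.

For the second, condition on $X'=x'$, which fixes $w=U'_{[b]}$. Let $\pi$ be the conditional probability that $h_X(w)<N^{-31}$. Put $X''=cX+(1-c^2)^{1/2}\zeta$ with an independent $\zeta\sim\gamma$. Given $X'$, the word $w$ is a prefix of $U'(X'')$ with probability $\bar h_{x'}(w)\ge N^{-7}$.

Given $X'$, the standardized versions of $X$ and $X''$ have correlation $c/(1+c^2)^{1/2}<3/4$. The lower bound in (F.1) therefore gives
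$$N^{-31}\pi\ge\mathbb P\{h_X(w)<N^{-31},\ w\text{ is a prefix of }U'(X'')\mid X'=x'\}\ge(\pi N^{-7})^4.$$
Hence $\pi\le1/N$, and
$$\mathbb P(G^{\rm c})\le2/N.\tag{F.4}$$

*Step 4: the certificate.* For $j\in[k]$, let $o_j$ be the largest power of two dividing $j$. Define
$$\mathcal D^+(d)=\{j\in[k]:j-o_j<d\le j\},\qquad\mathcal D^-(b)=\{j\in[k]:j\le b<j+o_j\}.$$
Each set contains at most one $j$ for each value of $o_j$, so it has at most $1+\log_2k$ elements.

For $d\in[k]$ and $0\le b\le k$, the two sets are disjoint if $d>b$, and they have exactly one common element if $d\le b$. Indeed, $j$ belongs to both if and only if $j\in[d,b]\subset(j-o_j,j+o_j)$. This says that $j$ is the unique integer in $[d,b]$ divisible by the highest power of two.

Let $\mathcal S(x)$ consist of the words $w$ with the following properties:

- the first disagreement of $w$ with $U(x)$ is at a position $d\in\mathcal A(x)$ where $U(x)$ has bit $0$;
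- $|w|\in\mathcal D^+(d)$;
- $h_x(w)\ge N^{-31}$.

Let $\mathcal S'(x')$ consist of the prefixes of $U'(x')$ whose lengths lie in $\mathcal D^-\{b(x')\}$. At most $N^{31}$ words of a given length satisfy $h_x(w)\ge N^{-31}$. Thus $|\mathcal S(x)|\le N^{37}(1+\log_2k)$ and $|\mathcal S'(x')|\le1+\log_2k$. The kernel $\chi_1(x,x')=|\mathcal S(x)\cap\mathcal S'(x')|$ is the inner product of the two indicator vectors, so
$$\|\chi_1\|_*\le N^{19}(1+\log_2k).$$

Suppose that $w$ lies in both sets. Then $w$ is a prefix of $U'(x')$, so $U(x)<U'(x')$ and $d$ is their first differing position. The length of $w$ is the unique common element of $\mathcal D^+(d)$ and $\mathcal D^-\{b(x')\}$. Hence $\chi_1\in\{0,1\}$ and $\chi_1\le I\{U(x)<U'(x')\}$.

Conversely, suppose that $U<U'$, $D\in\mathcal A(X)$ and $G$ holds. Then $h_X(U'_{[D]})\ge N^{-6}$, so the first requirement of $G$ gives $D\le b$. Let $j$ be the common element of $\mathcal D^+(D)$ and $\mathcal D^-(b)$. Since $j\le b$, the second requirement gives $h_X(U'_{[j]})\ge N^{-31}$. Thus $U'_{[j]}$ lies in both sets, and $\chi_1(X,X')=1$.

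Now exchange the roles of $X$ and $X'$ and complement all bits. This gives a $\{0,1\}$-valued kernel $\chi_2\le I\{U(x)<U'(x')\}$ with the same norm bound. It equals one on $\{U<U',\,D\in\mathcal A'(X')\}$ outside an event of probability at most $2/N$.

Put $\chi=\chi_1+\chi_2-\chi_1\chi_2$. Its norm is at most $3N^{38}(1+\log_2k)^2$. By (F.2)–(F.4), the total probability lost is at most $(1+6+2+2)/N$. $\square$

### F.2 Proof of Lemma 2

Let $\varphi_{z,1}$ and $\varphi_{z,2}$ be the marginal densities of $\varphi_z$ with respect to $\gamma$. Put $B=\exp\{(1-\varepsilon/2)\ell_n\}$ and
$$\tilde\varphi_z(x,x')=\varphi_z(x,x')\,I\big\{\varphi_{z,1}(x)\le B,\ \varphi_{z,2}(x')\le B,\ \varphi_z(x,x')\le n^{2n}\big\}.$$

*Part (i).* The number $\beta_n$ is the $\mathbb P_{\theta_0,J}$-probability that one of the three constraints fails at $(Z_J,X,X')$. Put $a=a(\theta)$ and $\zeta=(X-aZ_J)/(1-a^2)^{1/2}$. Then
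$$\log\varphi_{Z_J,1}(X)=-\frac n2\log(1-a^2)+\frac12\big(|X|_2^2-|\zeta|_2^2\big).$$
Since $\ell_n\ll n$, the first term is at most $\{1-\varepsilon+o(1)\}\ell_n$. The second has mean zero and variance $na^2\le2\ell_n$. By Chebyshev's inequality, the first constraint fails with probability $O(\ell_n^{-1})$. The same holds for the second constraint.

The covariance matrix of one row of $(Z_J,X,X')$ has determinant $(1-c^2)(1-\rho^2)$. By (B.2),
$$\log\varphi_{Z_J}(X,X')\le\frac n2\log\frac{4n^2}{1-\rho^2}+\frac12\big(|Z_J|_2^2+|X|_2^2+|X'|_2^2\big)=n\log n+O_{\rm p}(n).$$
So the third constraint also holds with probability tending to one. All these bounds are uniform.

*Part (ii).* By Schur's test, a nonnegative kernel whose row and column integrals are at most $B$ has operator norm at most $B$. Thus $\|\mathcal K_z\|\le B$.

The kernel of $\mathcal K_z\mathcal K_z^*$ is symmetric and nonnegative, and its row integral at $x$ is at most $B\varphi_{z,1}(x)$. Since $\int\varphi_{z,1}(x)\,{\rm d}\gamma(z)=1$, Schur's test gives $\|\mathbb E(\mathcal K_{Z_1}\mathcal K_{Z_1}^*)\|\le B$. Likewise $\|\mathbb E(\mathcal K_{Z_1}^*\mathcal K_{Z_1})\|\le B$. Both operators have trace $\mathbb E\iint\tilde\varphi_{Z_1}^2\le n^{2n}$.

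We use the matrix Bernstein inequality with intrinsic dimension (Tropp, 2015, Theorem 7.3.1; Minsker, 2017). Let $S_j$ be independent centered matrices with $\|S_j\|\le L$. Let $V_1\succeq\sum_j\mathbb ES_jS_j^*$ and $V_2\succeq\sum_j\mathbb ES_j^*S_j$, and put $v=\max(\|V_1\|,\|V_2\|)$. Then, for $x\ge v^{1/2}+L/3$,
$$\mathbb P\Big(\Big\|\sum_jS_j\Big\|\ge x\Big)\le\frac{4\,{\rm tr}(V_1)+4\,{\rm tr}(V_2)}v\exp\bigg(-\frac{x^2/2}{v+Lx/3}\bigg).$$

Apply this with $L=2B$ to the compressions of $\mathcal K_{Z_j}-\mathbb E\mathcal K_{Z_j}$ to a finite-dimensional subspace of $L^2(\gamma)$. The two variance matrices have norm at most $rB$ and trace at most $rn^{2n}$. Raise the top eigenvalue of each to $rB$. Then $v=rB$, and the factor before the exponential is at most $8(n^{2n}+B)/B\le16n^{2n}$.

Take $x=rt_n$, and note that $t_n^2=12Bn(\log n)/r$. Since $B\le r$, this value of $x$ is admissible. For large $n$ we have $t_n\le1$, so the probability is at most
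$$16n^{2n}\exp\{-rt_n^2/(4B)\}=16n^{-n}.$$
The bound does not depend on the subspace. Letting the subspaces increase to $L^2(\gamma)$ proves (ii). $\square$

### F.3 Proof of Lemma 3

Let $\theta=\theta_0+\sigma t$ and $\widehat V=\mathbb E_n\{g_i(\theta)^{\otimes2}\}$. Define $E_t$ by
$$\max_{i,j}|g_{i,j}(\theta)|\le C\varpi,\qquad|\xi_t|_\infty\le C\varpi^{1/2},\qquad|\widehat V-V(\theta)|_\infty\le C(\varpi/n)^{1/2}.$$
Restriction (8) implies $\varpi\ll n^{1/6}$. Condition 2(a) allows truncation of the coordinates at a multiple of $\varpi$, with bias $O(n^{-1})$ in the first and second moments. Bernstein's inequality and a union bound then give deviations of order $(\varpi/n)^{1/2}+\varpi^3/n=O\{(\varpi/n)^{1/2}\}$. Thus $\mathbb P(E_t)\ge1-n^{-p-4}$ for a constant $C$ that does not depend on $t$. We work on $E_t$, and all $o(\cdot)$ bounds below are nonrandom and uniform in $t$.

*Part (i).* By Condition 1, some $j$ has $|m_j(\theta)|\ge K_1\sigma R$. Take $\lambda=s\sigma R\,{\rm sgn}\{m_j(\theta)\}\iota_j$ with a small constant $s>0$. By (8), $\max_i|\lambda^\top g_i(\theta)|=o(1)$ and $\nu+(\varpi/n)^{1/2}=o(\sigma R)$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
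$$W(t)=\sigma^{-2}f_n(\theta)\ge(sK_1/2-Cs^2)R^2.$$
Choose $s$ so that the bracket is positive, and then choose $R_0$ large.

*Part (ii).* Here $\omega^2=O(\log n)=o(T^{1/2})$. Put $\eta=T^{-1/2}\xi_t$. By (8), $|\eta|_\infty=o(\kappa)$. So (E.2) gives $|b_t^\top\eta|=o(\omega^2)$, which is the first assertion.

Substituting $\lambda=\sigma b$ in (2), we have $W(t)=\sup h$ and $Q(\Gamma t+\eta)=\max h_0$, where
$$h(b)=\sigma^{-2}\mathbb E_n\log\{1+\sigma b^\top g_i(\theta)\}-\kappa|b|_1,\qquad h_0(b)=b^\top(\Gamma t+\eta)-|b|_V^2/2-\kappa|b|_1.$$
We set $h=-\infty$ outside the domain of (2). Both functions are concave and vanish at zero. For some constant $C_0$,
$$h_0(b)\le C_0\omega^2-(|b|_V^2+\kappa|b|_1)/4.$$
Let $\mathcal B=\{b:|b|_V^2+\kappa|b|_1\le4(C_0+1)\omega^2\}$. Then $h_0\le-\omega^2$ on the boundary of $\mathcal B$ and outside it. In particular, $b(\Gamma t+\eta)\in\mathcal B$, and the same argument with $\eta=0$ gives $b_t\in\mathcal B$.

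For $b\in\mathcal B$, Condition 2 and (8) give
$$\begin{aligned}
|b^\top\{\sigma^{-1}m(\theta)-\Gamma t\}|&\le C\sigma\omega^3=o(T^{-1/2}\omega^3),\\
|b^\top(\widehat V-V)b|&\le C\sigma\omega^3+C\kappa^{-2}(\varpi/n)^{1/2}\omega^4=o(T^{-1/2}\omega^4),\\
\max_i|\sigma b^\top g_i(\theta)|&\le C\sigma\varpi\kappa^{-1}\omega^2=o(T^{-1/2}\omega^2)=o(1).
\end{aligned}$$
The second line implies $b^\top\widehat Vb\le C\omega^2$. The third line shows that $\mathcal B$ lies in the domain of $h$. Since $|\log(1+x)-x+x^2/2|\le|x|^3$ for $|x|\le1/2$,
$$\sup_{\mathcal B}|h-h_0|=o(T^{-1/2}\omega^4)=o(\omega^2).$$
Hence $h<0$ on the boundary of $\mathcal B$, and by concavity its supremum is attained in $\mathcal B$. Therefore
$$|W(t)-Q(\Gamma t+\eta)|=o(T^{-1/2}\omega^4).\tag{F.5}$$

It remains to linearize $Q$. Let $b$ be either $b_t$ or $b(\Gamma t+\eta)$. The optimality conditions give $|(\Gamma t-Vb)_j|\ge\kappa/2$ whenever $b_j\ne0$. Since $|\Gamma t-Vb|_2\le C\omega$, each of the two vectors has at most $C\omega^2\kappa^{-2}$ nonzero coordinates. The middle bound in (E.1), with $V\succeq K_3I_r$, yields
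$$0\le Q(\Gamma t+\eta)-q(t)-b_t^\top\eta\le C\omega^2\kappa^{-2}|\eta|_\infty^2\le\frac{C\omega^2\varpi}{\kappa^2T}=o(T^{-1/2}\omega^2).$$
Combining this with (F.5) proves (ii). $\square$
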